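# Lengths of Proofs for Simulation, Refinement, and Mutual Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ditmarsch, French, Galimullin and Kuijer gave reduction-based axiomatizations, over arbitrary Kripke models, for modal logic with simulation quantifiers (**SML**), with refinement quantifiers (**RML**), and with both quantifiers and an origin modality (**ROSML**). We show how long derivations in these systems must be. For a fixed finite set of agents, the worst case is exponential for **SML**, doubly exponential for **RML**, and non-elementary for **ROSML**. The lower bounds are unconditional, need only one agent, and hold for instances of the reflexivity or transitivity laws of the quantifiers. We also find the price of removing the consistency side condition of **SML**. A **ROSML** derivation that a formula is consistent yields a model of it of at most quadratic size, and some single axioms of **SML** take exponentially many lines in **ROSML**. Finally, the refinement quantifier shortens the derivations of some basic modal theorems exponentially, while others remain exponentially hard in all three systems.

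## 1 Introduction

Refinement quantifiers range over the ways in which agents can gain information [2], and simulation quantifiers over the ways in which they can lose it. Van Ditmarsch, French, Galimullin and Kuijer [1] axiomatize both by reduction to the basic modal system **ML**. One axiom of their system **SML** applies only to consistent formulas, so that its instances are hard to recognize. Their system **ROSML** avoids this side condition by deriving consistency, using refinements of a model of mutual factual ignorance.

Completeness by reduction says little about the length of derivations. The refinement quantifier is known to be doubly exponentially succinct [2], but a derivation need not write down a quantifier-free equivalent of anything. Satisfiability in one-agent refinement modal logic is complete for alternating exponential time with polynomially many alternations [3]; see [4] for fragments. This gives no unconditional superexponential bound on derivations. For **ML** itself, Hrubeš [5] proved an exponential lower bound, and Jeřábek [6] showed that a substitution rule shortens modal derivations of such formulas exponentially. We know of no earlier study of proof length for refinement or simulation quantifiers.

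We prove the following bounds on the number of lines needed, in the worst case, to derive a validity of length $n$.

| System | Lower bound | Upper bound | Hard formulas |
|---|---|---|---|
| **SML** | $2^{\Omega(n)}$ | $2^{O(n\log n)}$ | $[⇉]\varphi\to\varphi$ |
| **RML** | $2^{2^{\Omega(\sqrt n)}}$ | $2^{2^{O(n)}}$ | $⟨⇇⟩⟨⇇⟩\varphi\to⟨⇇⟩\varphi$ |
| **ROSML** | non-elementary | | $[⇉]\varphi\to\varphi$ |

The hard formulas are obviously valid, so the difficulty of deciding validity does not explain these bounds. The bounds persist if we add every valid reduction axiom of the shape defined in Section 2. Adding reflexivity and transitivity as axioms does not rescue **RML** either: other validities still need derivations of doubly exponential size.

We then turn to the side condition. For a basic modal formula, the shortest **ROSML** derivation of its consistency is polynomially related to the size of its smallest model, up to the length of the formula. Some axioms of **SML** need exponentially many lines in **ROSML**, whatever valid schemata are added. Last, we show that **RML** has polynomial-size derivations of Hrubeš's formulas, but that certain substitution instances of them are exponentially hard in all three systems.

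Most of the lower bounds come from one idea, in the spirit of Henkin semantics. Each use of a reduction axiom demands only one refinement or simulation of a given model. A short derivation therefore stays sound when the outermost quantifiers range over a few witnesses, and we choose these to falsify its conclusion. As in [1], all results concern arbitrary accessibility relations.

## 2 Syntax, Semantics, and Proof Systems

**Languages.** Fix a countably infinite set $P$ of atoms and a finite non-empty set $A$ of agents. Implicit constants may depend on $A$. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_b\varphi\mid[⇇]\varphi\mid[⇉]\varphi\mid[\circ]\varphi ,$$
with the usual abbreviations and the duals $\Diamond_b$, $⟨⇇⟩$, $⟨⇉⟩$. The fragments $\mathcal L^{\Box}$, $\mathcal L^{\Box⇇}$ and $\mathcal L^{\Box⇉}$ have only the indicated operators. The cover $\nabla_b\Phi$ is $\bigwedge_{\varphi\in\Phi}\Diamond_b\varphi\wedge\Box_b\bigvee\Phi$. We fix an agent $a$. When no agent is named, $\Box$, $\Diamond$, arrows and successors refer to $a$.

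**Structures.** A model $M=(S,R,V)$ has a relation $R_b$ for each agent and a valuation $V(s)\subseteq P$ for each state. We do not restrict the cardinality of $S$. A *simulation* from $M$ to $M'$ is a relation $Z$ between states with equal valuations such that, if $sZs'$ and $sR_bt$, then $s'R'_bt'$ and $tZt'$ for some $t'$. If $sZs'$, we call $M'_{s'}$ a simulation of $M_s$, and $M_s$ a *refinement* of $M'_{s'}$. The mutual factual ignorance model $M^\circ$ has all valuations as its states, and all its relations are total.

For a set $\mathcal C$ of pointed models, $M(\mathcal C)$ consists of a new point with empty valuation whose successors are the members of $\mathcal C$. A state is *at distance* $j$ if a path of exactly $j$ arrows leads to it from the point.

**Semantics.** The formula $[⇇]\varphi$ holds at $M_s$ iff $\varphi$ holds in all refinements of $M_s$, and $[⇉]\varphi$ holds iff $\varphi$ holds in all its simulations. Also, $M_s\models[\circ]\varphi$ iff $M^\circ_{V(s)}\models\varphi$. The other clauses are standard. All formulas are invariant under bisimulation.

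**Proof systems.** We recall the systems of [1], which are shown sound there. **ML** has all instances of tautologies (**Prop**), the axiom **K**, modus ponens, necessitation for $\Box_b$, and replacement of provable equivalents (**RE**). Let $\varphi_0$ range over propositional formulas. The axioms **RQ1**–**RQ3** (for $Q={⇇}$) and **SQ1**–**SQ3** (for $Q={⇉}$) are
$$⟨Q⟩\varphi_0\leftrightarrow\varphi_0,\qquad ⟨Q⟩(\varphi\vee\psi)\leftrightarrow⟨Q⟩\varphi\vee⟨Q⟩\psi,\qquad ⟨Q⟩(\varphi_0\wedge\varphi)\leftrightarrow\varphi_0\wedge⟨Q⟩\varphi .$$
The cover axioms are:

- **RQ4**: $⟨⇇⟩\bigwedge_b\nabla_b\Phi_b\leftrightarrow\bigwedge_b\bigwedge_{\varphi\in\Phi_b}\Diamond_b⟨⇇⟩\varphi$.
- **SQ4**: $⟨⇉⟩\bigwedge_b\nabla_b\Phi_b\leftrightarrow\bigwedge_b\big(\Box_b\bigvee_{\varphi\in\Phi_b}⟨⇉⟩\varphi\wedge[\circ]\bigwedge_{\varphi\in\Phi_b}\Diamond_b⟨⇇⟩\varphi\big)$.
- **SQ4**$_{\sf cons}$: $⟨⇉⟩\bigwedge_b\nabla_b\Phi_b\leftrightarrow\bigwedge_b\Box_b\bigvee_{\varphi\in\Phi_b}⟨⇉⟩\varphi$, if all members of the $\Phi_b$ are consistent $\mathcal L^\Box$ formulas.

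The origin axioms are:

- $[\circ]\varphi_0\leftrightarrow\varphi_0$, and the commutation of $[\circ]$ with $\neg$ and $\vee$;
- $[\circ](\Box_b\varphi\to\varphi)$, $[\circ](\Diamond_b\varphi\to\Box_b\Diamond_b\varphi)$ and $[\circ](\Box_b\varphi\to\Box_c\varphi)$;
- **OFull**: $[\circ]\Diamond_b\lambda$, for consistent conjunctions of literals $\lambda$.

The origin rules are modus ponens under $[\circ]$, and **ON**: from $[\circ]\varphi$ infer $[\circ]\Box_b\varphi$.

**RML** is **ML** with **RQ1**–**RQ4**. **SML** is **ML** with **SQ1**–**SQ3** and **SQ4**$_{\sf cons}$. **ROSML** has everything above except **SQ4**$_{\sf cons}$. A derivation is a sequence of *lines*, which may be reused. Its *size* is its total number of symbols.

Monotonicity for $⟨Q⟩$ and necessitation for $[\circ]$ are derivable in a constant number of lines [1]. Hence so are necessitation for $[Q]$ and $[Q]\varphi\wedge⟨Q⟩\psi\to⟨Q⟩(\varphi\wedge\psi)$. So is
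$$⟨⇇⟩\Diamond_b\varphi\to\Diamond_b⟨⇇⟩\varphi. \tag{1}$$
Indeed, $\Diamond_b\varphi$ is equivalent to the disjunction of the formulas $\bigwedge_c\nabla_c\Phi_c$ with $\Phi_b=\{\varphi,\top\}$ and $\Phi_c\in\{\emptyset,\{\top\}\}$ for $c\ne b$, and **RQ2** and **RQ4** apply.

The following laws are valid for refinement [1]:

- **T**: $[⇇]\varphi\to\varphi$;
- **4**: $⟨⇇⟩⟨⇇⟩\varphi\to⟨⇇⟩\varphi$;
- **CR**: $⟨⇇⟩[⇇]\varphi\to[⇇]⟨⇇⟩\varphi$, and its converse **MK**.

The laws **T**, **4** and **CR** also hold for simulation. (**MK** for simulation, stated in [1], fails for $\varphi=\Diamond\Box\bot$: a dead end can always be added, and $M^\circ$ has none. We do not use it.)

**Arbitrary reduction axioms.** A *cube* $\gamma$ is a conjunction of propositional formulas and formulas $\Box_b\psi$ and $\Diamond_b\psi$. We write $\mathrm{body}(\gamma)$ for the conjunction of those $\psi$ for which $\Box_a\psi$ is a conjunct. A *reduction axiom* is any valid formula $⟨Q⟩\gamma\leftrightarrow\beta$ where $\gamma$ is a cube and each quantifier in $\beta$ is in the scope of some $\Box_b$ or $[\circ]$. The three cover axioms are examples. Let **RED** be **ROSML** with all reduction axioms added. It contains **RML**, **SML** and **ROSML**.

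To *add a successor* to a pointed model, we replace its point by a copy without incoming arrows, and draw an arrow from there to a disjoint copy of the successor. Adding a successor that satisfies $\mathrm{body}(\gamma)$ preserves $\gamma$.

## 3 Lower Bounds

### 3.1 Nonstandard States

Call pointed models *ordinary states*. We adjoin some *new states*. Each new state $x$ is given:

- a valuation, and a set of $b$-successors for each agent $b$;
- non-empty classes $\mathrm{Ref}(x)$ and $\mathrm{Sim}(x)$ of states with the same valuation as $x$;
- a state $o(x)$ with the same valuation as $x$.

For ordinary states these data are the real ones. We interpret $[⇇]$, $[⇉]$ and $[\circ]$ by $\mathrm{Ref}$, $\mathrm{Sim}$ and $o$, so truth at ordinary states is unchanged. We require that the range of $o$ is closed under successors, and that on this range all agents have the same equivalence relation.

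**Proposition 1.** *Consider a derivation in **ROSML** extended by any valid axioms. If its instances of **RQ4**, **SQ4**, **OFull** and the extra axioms hold at all new states, then so do all its lines.*

*Proof.* We show that each line holds at all states. The axioms **RQ1**–**RQ3** and **SQ1**–**SQ3** need only that $\mathrm{Ref}(x)$ and $\mathrm{Sim}(x)$ are non-empty and preserve the valuation. The origin axioms other than **OFull**, and the origin rules, follow from the conditions on $o$. The axioms and rules of **ML** are sound in any relational semantics. ∎

Often there is just one new state $w$, a *copy* of some $M_s$. It has the valuation, the ordinary successors and the origin of $M_s$, so **OFull** holds at $w$. Unless we say otherwise, $\mathrm{Ref}(w)$ and $\mathrm{Sim}(w)$ consist of all refinements and all simulations of $M_s$.

In a reduction axiom $⟨⇇⟩\gamma\leftrightarrow\beta$, both $\gamma$ and $\beta$ have the same value at $w$ as at $M_s$. Suppose that $\mathrm{Ref}(w)$ consists of some refinements of $M_s$, and possibly $w$ itself. Then the axiom holds at $w$, provided that $\mathrm{Ref}(w)$ contains a model of $\gamma$ whenever $M_s\models⟨⇇⟩\gamma$. The same applies to simulations.

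### 3.2 Refinement

As in the succinctness proof of [2], we encode exponentially long bit strings by trees. Let $n\ge1$ and $f:\{0,1\}^n\to\{0,1\}$. The tree $T_f$ has the binary words of length at most $n$ as nodes, with arrows from $u$ to $u0$ and $u1$. The atom $p$ holds at the words ending in $1$, and $q$ holds at the leaves $u$ with $f(u)=1$. Other atoms are false. Let $T_f^+$ be $T_f$ with $p$ made true at the root. Define
$$\begin{aligned}
\mathit{full}_0&=\top,\qquad \mathit{full}_{i+1}=\Diamond p\wedge\Diamond\neg p\wedge\Box\mathit{full}_i,\\
\mathit{same}_n&=[⇇]\Big(\bigwedge_{i=2}^{n+1}(\Box^ip\vee\Box^i\neg p)\to\Box^{n+1}q\vee\Box^{n+1}\neg q\Big),\\
\mathit{one}_n&=\Diamond\top\wedge\Box\mathit{full}_n\wedge\mathit{same}_n .
\end{aligned}$$
The length of $\mathit{one}_n$ is $O(n^2)$. We need two observations.

First, a refinement of $T_f$ or $T_f^+$ that satisfies $\mathit{full}_n$ is bisimilar to that tree. This follows by induction on height, since $p$ distinguishes the two children of each node.

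Second, suppose that each successor of a state is bisimilar to some $T_f$ or $T_f^+$. Then $\mathit{same}_n$ holds iff they all have the same $f$. For if $f(u)\ne g(u)$, keeping only the two paths to the leaves $u$ refutes $\mathit{same}_n$. Conversely, in a refinement satisfying the antecedent, all states at distance $n+1$ correspond to the same word $u$. If there is only one $f$, they agree on $q$.

**Proposition 2.** *Every **RED** derivation of $⟨⇇⟩⟨⇇⟩\mathit{one}_n\to⟨⇇⟩\mathit{one}_n$ has at least $2^{2^n}-1$ lines.*

*Proof.* Let $\gamma_1,\dots,\gamma_k$ be the cubes of its reduction axioms for $⟨⇇⟩$, and suppose $k+1<2^{2^n}$. Put $F_i=\{f: T_f\models\mathrm{body}(\gamma_i)\}$. A homogeneous system of $k+1$ linear equations in $2^{2^n}$ unknowns over the two-element field has a non-zero solution. So there is a non-empty set $F$ of functions such that $|F|$ and all $|F\cap F_i|$ are even.

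Let $w$ be a copy of $M=M(\{T_f:f\in F\})$. For each $i$ with $M\models⟨⇇⟩\gamma_i$, take a refinement satisfying $\gamma_i$ and add all $T_f$ with $f\in F\cap F_i$ as successors. The result $N_i$ still refines $M$ and satisfies $\gamma_i$. Let $\mathrm{Ref}(w)$ consist of $M$ and the $N_i$. By Proposition 1 the last line holds at $w$.

Since $M\models⟨⇇⟩\mathit{one}_n$, its antecedent holds at $w$. So some member of $\mathrm{Ref}(w)$ satisfies $\mathit{one}_n$. This is not $M$, because $|F|\ge2$. If it is $N_i$, then $N_i$ has successors, and all are bisimilar to a single $T_f$ with $f\in F$. They satisfy $\mathrm{body}(\gamma_i)$, so $f\in F\cap F_i$. By parity this set contains some $g\ne f$. But $T_g$ is a successor of $N_i$, a contradiction. ∎

One could respond by making **4** an axiom. The worst-case size then stays doubly exponential. Let $\mathit{pair}_n=\mathit{one}_n\wedge\Diamond p\wedge\Diamond\neg p\wedge\Box\neg q$, and let $\xi_n$ be
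$$\Diamond(p\wedge q)\wedge⟨⇇⟩\mathit{pair}_n\ \to\ ⟨⇇⟩\big(\Diamond q\wedge\Box(q\to p)\wedge⟨⇇⟩\mathit{pair}_n\big).$$
This is valid: add the successor satisfying $p\wedge q$ to the refinement satisfying $\mathit{pair}_n$.

**Proposition 3.** *In **RML** extended by **T**, **4**, **CR** and **MK**, every derivation of $\xi_n$ has size at least $2^{2^n}$.*

*Proof.* Let $\Psi$ be the union of the sets $\Phi_a$ in its instances of **RQ4**, and suppose $|\Psi|<2^{2^n}$. For $\psi\in\Psi$, let $H_\psi$ be the set of trees $T_f$ and $T_f^+$ that satisfy $⟨⇇⟩\psi$.

For each $f$, choose one of $T_f$ and $T_f^+$ independently and uniformly. Call $\psi$ *missed* if no member of $H_\psi$ is chosen. This has probability at most $2^{-|H_\psi|}$, so the expected value of $\sum_{\psi\text{ missed}}|H_\psi|$ is at most $|\Psi|/2$. There are $2^{2^n}$ unchosen trees. Hence for some choice there is an unchosen tree $T\in\{T_g,T_g^+\}$ that lies in no $H_\psi$ with $\psi$ missed.

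Let $\mathcal C$ consist of the chosen trees and two dead ends, with valuations $\{q\}$ and $\{p,q\}$. Let $w$ be a copy of $M=M(\mathcal C\cup\{T\})$. Let $\mathrm{Ref}(w)$ consist of $w$ itself, all refinements of $M(\mathcal C)$, and all refinements of $M(\{T_g,T_g^+\})$.

By the choice of $T$, the models $M$ and $M(\mathcal C)$ agree on the right-hand side of each instance of **RQ4** in the derivation. By soundness they agree on its left-hand side, so the instance holds at $w$. The relation $\mathrm{Ref}$ is reflexive and transitive, so **T** and **4** hold. From every member of $\mathrm{Ref}(w)$ it reaches the dead end with empty valuation, whose refinements are all bisimilar to it. So **CR** and **MK** hold.

By Proposition 1, $\xi_n$ holds at $w$, and so does its antecedent. However, $w$ falsifies $\Box(q\to p)$, refinements of $M(\mathcal C)$ falsify $⟨⇇⟩\mathit{pair}_n$, and refinements of $M(\{T_g,T_g^+\})$ falsify $\Diamond q$. So the consequent fails at $w$, a contradiction. ∎

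### 3.3 Simulation

**Proposition 4.** *Suppose that each simulation quantifier in $\varphi$ is in the scope of some $\Box_b$ or $[⇇]$. Let $\mathcal T$ be a finite set of at least two pointed models such that, for all distinct $T,T'\in\mathcal T$,*
$$M(\{T\})\models\varphi\qquad\text{and}\qquad M(\{T,T'\})\models[⇉]\neg\varphi .$$
*Then every **RED** derivation of $[⇉]\neg\varphi\to\neg\varphi$ has at least $|\mathcal T|$ lines.*

*Proof.* Let $\gamma_1,\dots,\gamma_k$ be the cubes of its reduction axioms for $⟨⇉⟩$, and suppose $k<|\mathcal T|$. Put $F_i=\{T\in\mathcal T:T\models⟨⇉⟩\mathrm{body}(\gamma_i)\}$. Choose $T$ such that no $F_i$ equals $\{T\}$, and let $w$ be a copy of $M(\{T\})$.

Suppose that some simulation of $M(\{T\})$ satisfies $\gamma_i$. Then $T\in F_i$, so $F_i$ also contains some $T'\ne T$. Add to that simulation a successor that simulates $T'$ and satisfies $\mathrm{body}(\gamma_i)$. The result satisfies $\gamma_i$ and simulates $M(\{T,T'\})$, so it falsifies $\varphi$.

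Let $\mathrm{Sim}(w)$ consist of these models and $M(\mathcal T)$. Then $[⇉]\neg\varphi$ holds at $w$. So does $\varphi$, since its evaluation does not consult $\mathrm{Sim}(w)$. This contradicts Proposition 1. ∎

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The second part of the next proposition uses nested counters in the manner of Stockmeyer [7]; see [8] for such counters on trees.

**Proposition 5.** *The law $[⇉]\psi\to\psi$ has*

1. *instances of length $O(n)$, with $\psi\in\mathcal L^\Box$, that need $2^n$ lines in **RED**;*
2. *instances of length $2^{O(k)}$, with two atoms and without $[\circ]$, that need $\mathrm{tow}(k)$ lines in **RED**.*

*Proof.* For the first part, apply Proposition 4 to $\varphi=\bigwedge_{i\le n}(\Box p_i\vee\Box\neg p_i)$ and the $2^n$ dead ends with valuations contained in $\{p_1,\dots,p_n\}$.

For the second, let $D_0$ be a singleton and $D_{k+1}=\{0,1\}^{D_k}$, so that $|D_k|=\mathrm{tow}(k)$. A state has the element of $D_0$ as its *$0$-value* if it has no successors. It has *$(k+1)$-value* $f\in D_{k+1}$ if all its successors falsify $q$ and have $k$-values, and the pairs
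$$(k\text{-value of }v,\ \text{truth value of }p\text{ at }v),\qquad v\text{ a successor},$$
form the graph of $f$. Every value is realized by a tree, with any prescribed valuation at the root.

Values are *rigid*: if one state refines another and both have $k$-values, these are equal. Indeed, by induction the first graph is contained in the second, and both functions are total.

Put $\mathit{num}_0=\Box\bot$ and $\mathit{eq}_0^j=\top$, and
$$\begin{aligned}
\mathit{eq}_{k+1}^j={}&[⇇]\big(\Box^{j+1}\mathit{num}_k\wedge\mathit{eq}_k^{j+1}\to\Box^{j+1}p\vee\Box^{j+1}\neg p\big),\\
\mathit{num}_{k+1}={}&\Box(\neg q\wedge\mathit{num}_k)\wedge\mathit{eq}_{k+1}^0\wedge{}\\
&[⇉]\big(\Box\mathit{num}_k\wedge\Diamond q\to⟨⇇⟩(\Box\mathit{num}_k\wedge\mathit{eq}_k^1\wedge\Diamond q\wedge\Diamond\neg q)\big).
\end{aligned}$$
Each definition has boundedly many recursive calls, so $\mathit{num}_k$ and $\mathit{eq}_k^1$ have length $2^{O(k)}$. We prove by induction on $k$:

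- (a) $\mathit{num}_k$ holds exactly at the states with a $k$-value.
- (b) If all states at distance $j$ have $k$-values, then $\mathit{eq}_k^j$ holds iff these values are equal.

The case $k=0$ is clear. Assume both for $k$. We first show:

- (c) If all states at distance $j+1$ have $k$-values, then $\mathit{eq}_{k+1}^j$ holds iff any two of them with equal values agree on $p$.

If two such states disagree, keep only a separate path to each, together with everything below these two states. This refinement refutes $\mathit{eq}_{k+1}^j$. Conversely, take a refinement satisfying the antecedent. Its states at distance $j+1$ share one $k$-value. By rigidity they refine original states with that value, so they agree on $p$.

Statement (b) for $k+1$ follows from (c), since total functions on $D_k$ are equal iff the union of their graphs is a function.

For (a), the first two conjuncts of $\mathit{num}_{k+1}$ say, by (c), that the successors falsify $q$ and describe a partial function on $D_k$. We show that the third conjunct then says that this function is total.

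Suppose it is total, and take a simulation satisfying $\Box\mathit{num}_k$ with a $q$-successor of value $x$. By rigidity, the simulation also has a $\neg q$-successor of value $x$. Keeping just these two gives the required refinement.

Suppose instead that $x$ is not in the domain. Add a $q$-successor of value $x$. In any refinement of the result that satisfies $\Box\mathit{num}_k$, the $q$-successors have value $x$ and the others do not. So the third conjunct fails. This completes the induction.

Now let $k\geq1$ and $\varphi=\Box\mathit{num}_k\wedge\mathit{eq}_k^1$, and let $\mathcal T$ contain one tree for each $k$-value. By (a), (b) and rigidity, Proposition 4 applies. ∎

### 3.4 Mutual Factual Ignorance

In **ROSML**, consistency of $\varphi$ is expressed by $\mathit{con}(\varphi)=[\circ]\Diamond⟨⇇⟩\varphi$. Let $\mathit{ax}(\varphi)$ be
$$⟨⇉⟩\bigwedge_b\nabla_b\{\varphi,\top\}\leftrightarrow\bigwedge_b\Box_b(⟨⇉⟩\varphi\vee⟨⇉⟩\top).$$
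For consistent $\varphi\in\mathcal L^\Box$, this is an axiom of **SML**.

**Proposition 6.** *If $\mathit{con}(\varphi)$ or $\mathit{ax}(\varphi)$ has a **ROSML** derivation with $\ell$ lines, then $\varphi$ has a model with at most $\ell(\ell+1)$ states. Conversely, if $\varphi\in\mathcal L^\Box$ has a model with $m$ states, then both have derivations of size polynomial in $m+|\varphi|$.*

*Proof.* Choose a non-empty set $X$ of at most $\ell$ valuations that contains a witness for each instance of **OFull** in the derivation. The members of $X$ are the new states, with total relations and $o(x)=x$. Let $U^0$ be the ordinary model on $X$ with total relations.

We grow a finite ordinary model $U$ from $U^0$, using only valuations in $X$. At each stage, $\mathrm{Ref}(x)$ consists of the states of $U$ with valuation $x$, and $\mathrm{Sim}(x)$ of those that simulate $U^0_x$. Thus $\Diamond_b⟨⇇⟩\psi$ holds at a new state iff $\psi$ holds somewhere in $U$.

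The left-to-right directions of **RQ4** and **SQ4** always hold at $x$. For if $u\in U$ satisfies the covers, every member of every $\Phi_b$ holds somewhere in $U$. If moreover $u\in\mathrm{Sim}(x)$, then each $\mathrm{Sim}(y)$ contains a $b$-successor of $u$, which satisfies $\bigvee\Phi_b$.

Suppose that the right-to-left direction of an instance in the derivation fails at $x$. Add to $U$ a state with valuation $x$, whose $b$-successors are all present states satisfying $\bigvee\Phi_b$. Truth at the old states of $U$ is unchanged. The right-hand side ensures that the added state satisfies the covers and, for **SQ4**, that it simulates $U^0_x$. So the left-hand side holds at $x$ from now on.

The process stops after at most $\ell|X|$ steps, with $|U|\le\ell(\ell+1)$. By Proposition 1 the last line holds at the new states. For $\mathit{con}(\varphi)$, this says that $\varphi$ holds somewhere in $U$. For $\mathit{ax}(\varphi)$, the right-hand side is true, so the left-hand side gives the same conclusion.

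Conversely, take a model of $\varphi$ with $m$ states. Let $\lambda_u$ be the conjunction of the literals over the atoms of $\varphi$ that hold at $u$. Let $\tau_{u,i}$ be the conjunction of the subformulas and negated subformulas of $\varphi$ of modal depth at most $i$ that hold at $u$. By induction on $i$ we derive
$$[\circ](\lambda_u\to⟨⇇⟩\tau_{u,i}),$$
and from it $[\circ]\Diamond_b⟨⇇⟩\tau_{u,i}$ by **ON** and **OFull**.

For $i=0$ use **RQ1**. For the step, let $\Phi_b=\{\tau_{v,i}:uR_bv\}$. The implication $\lambda_u\wedge\bigwedge_b\nabla_b\Phi_b\to\tau_{u,i+1}$ has a polynomial **ML** derivation, as the covers decide each relevant formula $\Box_b\psi$. Apply **RQ4**, **RQ3** and monotonicity under $[\circ]$.

When $i$ reaches the modal depth of $\varphi$, we obtain $[\circ]\Diamond_b⟨⇇⟩\varphi$ for all $b$. Then **SQ4** gives $\mathit{ax}(\varphi)$. ∎

Consider the following variant of a standard formula with only large models [9]:
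$$\beta_n=\bigwedge_{i=1}^n\Box^{i-1}(\Diamond\Box^{n-i}p_i\wedge\Diamond\Box^{n-i}\neg p_i).$$
It is consistent and has length $O(n^2)$. Each of its models realizes all $2^n$ assignments to $p_1,\dots,p_n$ at distance $n$. For this formula, no further schemata can help.

**Proposition 7.** *Extend **ROSML** by any axioms that remain valid under all substitutions of propositional formulas for atoms. Every derivation of the **SML** axiom $\mathit{ax}(\beta_n)$ in this system has at least $2^n$ instances of **OFull**.*

*Proof.* Suppose there are fewer. Consider valuations of the finitely many atoms in the derivation. Choose a non-empty set $X$ of fewer than $2^n$ of them that witnesses all instances of **OFull**, and a map $\rho$ from all these valuations onto $X$. Substitute for each atom $p$ a propositional formula that is true under $v$ iff $p\in\rho(v)$.

Every axiom in the derivation becomes a validity, and applications of rules remain such. So the image of $\mathit{ax}(\beta_n)$ is valid, and the image of $\beta_n$ has a model. Applying $\rho$ to its valuations gives a model of $\beta_n$ with fewer than $2^n$ valuations, a contradiction. ∎

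### 3.5 Basic Modal Theorems

Let $k=\lfloor\sqrt n\rfloor$. We use atoms $e_{uv}$ for the edges of a graph on $n$ vertices, $r_{iu}$ with $1\le i\le k+1$ for a clique, and $s_{uj}$ with $1\le j\le k$ for a colouring. Put
$$\begin{aligned}
\mathit{Cl}(e,r)&=\bigwedge_i\bigvee_u r_{iu}\wedge\bigwedge_{i\ne i',\,u}(\neg r_{iu}\vee\neg r_{i'u})\wedge\bigwedge_{i\ne i',\,u<v}(\neg r_{iu}\vee\neg r_{i'v}\vee e_{uv}),\\
\mathit{Col}(e,s)&=\bigwedge_u\bigvee_j s_{uj}\wedge\bigwedge_{u<v,\,j}(\neg e_{uv}\vee\neg s_{uj}\vee\neg s_{vj}).
\end{aligned}$$
Hrubeš's formula [5] is $H_n=\mathit{Cl}(\Box e,r)\to\Box\neg\mathit{Col}(e,s)$, where $\Box e$ means that each $e_{uv}$ is replaced by $\Box e_{uv}$.

Enumerate the atoms of $H_n$ as $x_1,\dots,x_L$, and let $\alpha_i=\Diamond^i\Box\bot$. Obtain $H_n^*$ by substituting $\Box\alpha_i$ for $x_i$ if $x_i$ is a clique atom, and $\alpha_i$ otherwise.

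We use the theorem of Alon and Boppana [10], in the form used in [5]: a monotone circuit in the $e_{uv}$ that accepts all graphs with a $(k+1)$-clique and rejects all $k$-colourable graphs has size $2^{\Omega(n^{1/4})}$.

**Proposition 8.**

1. *$H_n$ has **RML** derivations of size polynomial in $n$, but needs $2^{\Omega(n^{1/4})}$ lines in **ML**.*
2. *$H_n^*$ needs $2^{\Omega(n^{1/4})}$ lines in **ROSML**, even with **SQ4**$_{\sf cons}$ added.*

*Proof.* 1. The lower bound is Hrubeš's; it also follows from part 2 by substitution. For the upper bound we fix one atom at a time, with refinement in the role that substitution plays in [6].

Let $y_1,\dots,y_m$ be the edge and colour atoms. Put
$$\pi_j=\mathit{Cl}(\Box e,r)\wedge\bigwedge_{i\le j}(\Box y_i\vee\Box\neg y_i).$$
We derive $\neg(\pi_j\wedge\Diamond\mathit{Col})$ for $j=m,\dots,0$. The case $j=0$ gives $H_n$.

From $\pi_m\wedge\Diamond\mathit{Col}$ we obtain $\mathit{Col}(\Box e,\Box s)$ clause by clause. This contradicts $\mathit{Cl}(\Box e,r)$ by **Prop**.

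For the step from $j$ to $j-1$, note that $\pi_{j-1}$ is built by $\wedge$ and $\vee$ from literals and boxed literals. So **RQ1** and (1) give $\pi_{j-1}\to[⇇]\pi_{j-1}$ in polynomial size. For $l\in\{y_j,\neg y_j\}$, use **RQ1** and **RQ4** with $\Phi_a=\{\mathit{Col}\wedge l\}$ and the other sets empty. This gives
$$\Diamond(\mathit{Col}\wedge l)\to⟨⇇⟩(\Diamond\mathit{Col}\wedge\Box l).$$
Hence $\pi_{j-1}\wedge\Diamond\mathit{Col}\to⟨⇇⟩(\pi_j\wedge\Diamond\mathit{Col})$. Necessitation of the case $j$ refutes the consequent.

2\. We adapt Hrubeš's monotone interpolation, phrased with the semi-filters of the fusion method [11]. The additional idea is to use models that no quantified formula can distinguish.

In the following models all atoms are false. Let $O$ be a single state with a loop. For $J\subseteq\{1,\dots,L\}$, the point of $C_J$ has an arrow to $O$ and, for each $i\in J$, a separate path of $i$ arrows to a dead end. Then $C_J\models\alpha_i$ iff $i\in J$. As $C_J$ and $O$ simulate each other, they agree on all formulas that begin with a quantifier. Write $\|\theta\|=\{J:C_J\models\theta\}$.

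Let $\Box(\theta_j\to\eta_j)\to(\Box\theta_j\to\Box\eta_j)$, for $1\le j\le t$, be the instances of **K** for agent $a$ in a derivation of $H_n^*$. Put $A_j=\|\theta_j\to\eta_j\|$ and $B_j=\|\theta_j\|$. Let $\mathcal F_J$ be the least upward closed family of subsets of $\|\top\|$ that

- contains $\|\top\|$, and $\|\alpha_i\|$ for each $i\in J$;
- contains $A_j\cap B_j$ whenever it contains $A_j$ and $B_j$.

Every member of $\mathcal F_J$ has $J$ as an element.

Define a Boolean valuation $v_J$ by making $\Box_a\theta$ true iff $\|\theta\|\in\mathcal F_J$. Atoms, and formulas beginning with any other modal operator, get their value in $O$. We claim that $v_J$ satisfies every line.

If $\theta$ is a Boolean combination of formulas beginning with a quantifier, then $\|\theta\|$ is $\|\top\|$ or $\emptyset$, according to whether $O\models\theta$. So $\Box_a\theta$ also gets its value in $O$. Hence all axioms are evaluated as in $O$, except for **Prop** and the instances of **K** for $a$, and these hold by construction. Modus ponens preserves truth under $v_J$. The other rules do so because all lines are valid, and equivalent formulas under a modal operator give the same value. This proves the claim.

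Let $G=\|\neg\mathit{Col}^*\|$, where $\mathit{Col}^*$ is the image of $\mathit{Col}$ under the substitution. The condition $G\in\mathcal F_J$ is computed from the bits of $J$ by a monotone circuit of size polynomial in $t+L$. The circuit runs $t$ rounds of the closure. Each membership test is a disjunction over the generators contained in the set tested.

If $J$ encodes a graph together with a $(k+1)$-clique, then $v_J$ satisfies the antecedent of $H_n^*$, so $G\in\mathcal F_J$. If $J$ encodes a graph together with a $k$-colouring, then $J\notin G$, so $G\notin\mathcal F_J$. Set all clique bits to $1$ and all colour bits to $0$. By monotonicity the circuit then separates the two classes of graphs. So $t=2^{\Omega(n^{1/4})}$. ∎

## 4 Upper Bounds

We now show that the number of exponentials is right for **RML** and for **SML**. Formulas are taken in negation normal form, with constants $\top$ and $\bot$. The conversion has polynomial derivations and increases length linearly. Literals have length one, and $\overline\psi$ is the normal form of $\neg\psi$.

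### 4.1 Refinement

The next proof carries out, inside **RML**, a small-model argument of the kind known from [3].

**Proposition 9.** *Every valid $\varphi\in\mathcal L^{\Box⇇}$ of length $n$ has an **RML** derivation of size $2^{2^{O(n)}}$.*

*Proof.* A *tree* is a tree model over the atoms of $\varphi$ with at most $2^n$ nodes. There are $2^{2^{O(n)}}$ trees. For a tree $T$, let $\#T$ be its number of nodes, $\lambda_T$ the conjunction of the literals true at its root, and $T_b$ the set of subtrees at the $b$-successors of its root. Put
$$\delta_T=\lambda_T\wedge\bigwedge_b\bigwedge_{U\in T_b}\Diamond_b\delta_U,\qquad \chi_T=\lambda_T\wedge\bigwedge_b\nabla_b\{\chi_U:U\in T_b\}.$$
These formulas have length $2^{2^{O(n)}}$. By induction on height we derive:

- (i) $⟨⇇⟩\delta_T\to\delta_T$, by **RQ3** and (1);
- (ii) $\delta_T\to⟨⇇⟩\chi_T$, by **RQ3** and **RQ4**;
- (iii) $\delta_T\to\delta_U$ if $T\models\delta_U$, in **ML**;
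- (iv) $\chi_T\to\delta_U$ if $T\models\delta_U$, and $\chi_T\to\neg\delta_U$ otherwise, in **ML**.

Let $\psi$ be a subformula of $\varphi$ or $\overline\varphi$ of length $m\le n$, and $\Gamma$ a set of subformulas of $\varphi$ or $\overline\varphi$ of total length $m$. By induction on $m$ we derive:

- (A) $\delta_U\wedge\bigwedge\Gamma\to\bigvee\{\delta_T: T\models\delta_U\wedge\bigwedge\Gamma,\ \#T\le2^m\#U\}$, whenever $2^m\#U\le2^n$;
- (B) $\chi_T\to\psi$, whenever $T\models\psi$;
- (C) $⟨⇇⟩\psi\leftrightarrow\bigvee\{\delta_T:T\models\psi,\ \#T\le2^m\}$.

*Proof of (A).* If $\Gamma$ is empty, take $T=U$. A conjunction in $\Gamma$ is replaced by its conjuncts, and a disjunction is treated by cases. Three cases remain.

*Case $⟨⇇⟩\psi\in\Gamma$.* By (C) it suffices to treat each disjunct $\delta_W$ in its place. The formula $\delta_U\wedge\delta_W$ is propositionally contradictory or equivalent to $\delta_{U'}$, where $U'$ is obtained by identifying the roots of $U$ and $W$. As $\#U'\le2^{|\psi|}\#U$, we can apply (A) to $U'$ and the rest of $\Gamma$. The resulting trees satisfy $\delta_W$, and hence $⟨⇇⟩\psi$.

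*Case $[⇇]\psi\in\Gamma$.* Apply (A) to the rest of $\Gamma$. Suppose that a resulting tree $T$ falsifies $[⇇]\psi$. By soundness, $T$ satisfies a disjunct in (C) for $\overline\psi$. So (iii) gives $\delta_T\to⟨⇇⟩\overline\psi$, and the disjunct $\delta_T$ can be dropped.

*Case where $\Gamma$ has only constants, literals, boxes and diamonds.* We may assume that $\lambda_U$ implies the constants and literals, since otherwise the antecedent is contradictory. Let $\Theta_b=\{\theta:\Box_b\theta\in\Gamma\}$, and let $m'$ be the total length of all these sets. Apply (A) to $\Theta_b$ and each $U'\in U_b$. For each $\Diamond_b\psi\in\Gamma$, also apply it to $\Theta_b\cup\{\psi\}$ and all one-node trees.

In **ML**, the antecedent then implies one disjunction of formulas $\Diamond_b\delta_{T'}$ for each such $U'$ and each such $\Diamond_b\psi$. Choose one $T'$ from each disjunction, and attach the chosen trees to a root with the valuation of the root of $U$. The result $T$ satisfies $\delta_U\wedge\bigwedge\Gamma$, and
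$$\#T\le2^{m'}\Big(\#U+\sum_{\Diamond_b\psi\in\Gamma}2^{|\psi|}\Big)\le2^m\#U .$$
Distributivity now gives (A).

*Proof of (B).* The Boolean cases are immediate, and the modal cases follow from the covers in $\chi_T$. The quantifier cases follow from (C) for shorter formulas and (iv).

*Proof of (C).* Applied to all one-node trees, (A) shows that $\psi$ implies the disjunction in (C). Monotonicity, **RQ2** and (i) give the left-to-right direction. The converse follows from (ii) and (B).

If $\varphi$ is valid, no tree satisfies $\overline\varphi$. So (A) for the one-node trees gives $\overline\varphi\to\bot$. We have derived $2^{2^{O(n)}}$ statements, each from earlier ones in size $2^{2^{O(n)}}$. ∎

### 4.2 Simulation

**Proposition 10.** *Every valid $\varphi\in\mathcal L^{\Box⇉}$ of length $n$ has an **SML** derivation with $2^{O(n\log n)}$ lines and size $2^{n^{O(1)}}$.*

*Proof.* The *weight* of a formula is its number of occurrences of literals, modalities and quantifiers. Using **Prop**, **SQ1** and **RE**, we simplify formulas so that $\top$ and $\bot$ occur only alone or directly under some $\Box_b$ or $\Diamond_b$. There are $t=2^{O(n\log n)}$ simplified formulas of weight at most $n$ over the atoms of $\varphi$.

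A *block* is a formula $\lambda\wedge\bigwedge_b\Box_b\theta_b\wedge E$. Here $\lambda$ is a complete consistent conjunction of literals over these atoms, and $E$ is a positive Boolean combination of formulas $\Diamond_b\eta$, possibly a constant. The block is *below $m$* if each $\theta_b$, and each $\theta_b\wedge\eta$ with $\Diamond_b\eta$ in $E$, has weight less than $m$. In a disjunction we merge blocks that differ only in $E$. This leaves polynomially many blocks in $t$.

By induction on the weight $m\ge1$ of $\psi$, we derive:

- (A) the equivalence of $\psi$ with a disjunction of blocks below $m$;
- (B) the equivalence of $\psi$ with an $\mathcal L^\Box$ formula;
- (C) $\neg\psi$, if $\psi$ is unsatisfiable;
- (D) $⟨⇉⟩\psi\leftrightarrow\bigvee(\lambda\wedge\bigwedge_b\Box_b⟨⇉⟩\theta_b)$, with one disjunct for each satisfiable block in (A).

For weight $0$, statements (B) and (C) are trivial.

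Statement (A) is immediate for literals, boxes, diamonds and disjunctions. For conjunctions, distribute and merge the boxes. For $⟨⇉⟩\chi$, use (D) for $\chi$. For $[⇉]\chi$, negate (D) for $\overline\chi$. This gives blocks with trivial boxes and with diamonds $\Diamond_b[⇉]\overline{\theta_b}$. In both quantifier cases $\theta_b$ has weight at most $m-2$, so the new blocks are below $m$.

Statement (B) follows from (A) by the induction hypothesis and **RE**.

For (C) and (D), consider one block. Let $\Delta_b$ contain those $\eta$ for which $\Diamond_b\eta$ occurs in $E$ and $\theta_b\wedge\eta$ is satisfiable. For the other diamonds in $E$, the induction hypothesis gives $\Box_b\theta_b\to\neg\Diamond_b\eta$. Evaluate $E$ with exactly the formulas $\Diamond_b\eta$, $\eta\in\Delta_b$, true. If it comes out false, the block is refutable by **Prop**.

Otherwise, let $\Phi_b=\{\theta_b\}\cup\{\theta_b\wedge\eta:\eta\in\Delta_b\}$ if $\theta_b$ is satisfiable. If it is not, let $\Phi_b=\emptyset$, and note that $\neg⟨⇉⟩\theta_b$ is derivable by the induction hypothesis. The formula $\lambda\wedge\bigwedge_b\nabla_b\Phi_b$ is satisfiable and provably implies the block. Thus each block is refutable or satisfiable, which proves (C).

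By (B) and **RE**, we may apply **SQ4**$_{\sf cons}$ to these covers. This gives the right-to-left direction of (D). For the converse, the block implies the disjunction of the formulas $\lambda\wedge\bigwedge_b\nabla_b\Psi_b$, where each $\Psi_b$ is empty or is $\{\theta_b\}$ with $\theta_b$ satisfiable. Apply **SQ2**, **SQ3** and **SQ4**$_{\sf cons}$.

Each of the $t$ formulas costs a number of lines polynomial in $t$, and (C) for $\overline\varphi$ gives $\varphi$. Each connective multiplies the length of the normal form in (A) by at most a polynomial in $t$, and (B) nests these normal forms at most $n$ deep. So all lines have length $2^{n^{O(1)}}$. ∎

## 5 Conclusion and Discussion

The completeness theorems of [1] can be sharpened to exponential derivations for **SML** and doubly exponential derivations for **RML**, and in neither case can an exponential be removed. For **ROSML** there is no elementary bound, even for the reflexivity law. The consistency side condition of **SML** saves real work, since a **ROSML** derivation that replaces it has to build a model. The refinement quantifier can be eliminated from every formula, but eliminating it from a derivation can cost an exponential.

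Some gaps remain. For **RML** the top exponent lies between $\sqrt n$ and $n$. The tower in Proposition 5 has height only logarithmic in the length of the formula. Proposition 3 bounds size rather than lines, and we do not know whether some other finite set of valid schemata gives **RML** derivations of less than doubly exponential size. Our witnesses do not have equivalence relations, so the corresponding questions over S5 would need different constructions.
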